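# Thompson Sampling with Many Arms: Valid Inference without Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling can invalidate the usual confidence interval for an arm mean, and inflating the posterior variance is a known repair. We ask how many of the $K$ intervals the unmodified algorithm can invalidate on a single instance. Consider Gaussian rewards, any means with bounded gaps, and any horizon $T\ge K\log K$. We prove that at most $e^{C/\varepsilon^2}\log K$ arms have a Wald statistic at Kolmogorov distance more than $\varepsilon$ from the standard normal law. The order $1/\varepsilon^2$ of the exponent is optimal, and the worst-case average error over the arms is $\Theta(1/\sqrt{\log K})$. We also show that ties, the known cause of instability, restore stability when they are numerous: competition among $m$ optimal arms acts like a variance inflation of order $\log m$.

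## 1 Introduction

A bandit experiment usually ends with a table containing one estimate and one confidence interval per arm. In recommendation, advertising and screening, this table can be long. Its intervals are suspect because the sample size of each arm depends on that arm's rewards.

For Thompson Sampling (TS) [1], the problem already appears with two tied arms. Their pull counts do not concentrate, and their standardized means have non-Gaussian limits. Halder, Pan and Khamaru [2] repair this by multiplying the posterior variance by a diverging factor, at a corresponding cost in regret.

Before paying that cost, an experimenter may want to know the extent of the damage.

> *How many of its $K$ confidence intervals can ordinary Thompson Sampling break?*

An instance with $K$ tied arms suggests that the answer is all of them. We show that, at any fixed tolerance, the answer is $O(\log K)$.

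### 1.1 Related work

Inference from bandit data can be based on reweighted estimators [3] or confidence sequences [4]. Our subject is the unadjusted sample mean, whose normality is usually derived from the stability condition of Lai and Wei [5].

The failure of TS at ties is documented in [2, 6, 7]. For a fixed instance with a unique optimal arm, Fan and Glynn [8] find the asymptotic pull counts. Han [9] shows that, on a fixed instance, an arm is stable exactly when it is suboptimal or uniquely optimal. He also describes the limit law at ties by a stochastic differential equation. Yan and Zhong [10] extend [2] to any fixed number of ties and to arbitrarily slowly diverging inflation. These limit theorems for TS keep the number of arms fixed.

For UCB algorithms, Khamaru and Zhang [11] allow $K$ to grow, and Han, Khamaru and Zhang [12] prove quantitative central limit theorems. Both rely on a diverging exploration bonus. Wang, Chen and Lu [13] relate the leading error of the Wald statistic at a tie to the reciprocal of an exploration rate. In our setting no tuning parameter diverges. The other arms supply the stabilizing effect.

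### 1.2 Contributions

Theorem 1 bounds the number of inaccurate intervals. It is a finite-sample result, uniform over ties and near-ties, and its bound does not depend on the horizon. To our knowledge, it is the first such guarantee for uninflated TS. Its proof does not require the pull counts to be asymptotically deterministic.

Theorem 2 gives the first-order fluctuation of the pull counts when many arms are optimal, and shows that TS is then stable without inflation. Proposition 1 identifies a leading error term and shows that the rate in Theorem 1 is sharp.

## 2 Multi-armed bandit and Thompson sampling

There are $K\ge3$ arms, and arm $a$ yields independent $\mathcal N(\mu_a,1)$ rewards. Write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. After $t$ rounds, arm $a$ has count $n_{a,t}$ and sample mean $\widehat\mu_{a,t}$.

> **Algorithm 1: Thompson Sampling with inflation $\gamma\ge1$.**
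> Pull each arm once. For $t=K+1,\dots,T$:
> 1. Draw independent $\theta_{a,t}\sim\mathcal N(\widehat\mu_{a,t-1},\gamma/n_{a,t-1})$ for $a\in[K]$.
> 2. Pull the arm with the largest draw, and update its count and sample mean.

Ordinary TS is the case $\gamma=1$, which is our main interest. The Stable Thompson Sampling of [2] takes $\gamma=\gamma_T\to\infty$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 3 Statistical Inference with Thompson Sampling

Let $N_a=n_{a,T}$. The Wald statistic of arm $a$ and its error are

$$
W_a=\sqrt{N_a}\,(\widehat\mu_{a,T}-\mu_a),\qquad d_a=\sup_z|\mathbb P(W_a\le z)-\Phi(z)|.
$$

Thus $d_a$ is the largest coverage error of a one-sided Wald interval, and every two-sided interval has coverage error at most $2d_a$. The *studentized* statistic is $W_a$ divided by the sample standard deviation of the arm, which we set to $1$ if $N_a=1$.

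**Definition 1** ([5]). Along a sequence of experiments, arm $a$ is *stable* if $N_a/n_a^\star\to1$ in probability for some deterministic $n_a^\star\to\infty$.

For every fixed $m\ge2$, ordinary TS is unstable on $m$ tied optimal arms [9]. Simulations even suggest that further ties make matters worse. The limiting medians of $W_a$ in [9, Table 1] move from $-0.22$ at $m=2$ to $-0.37$ at $m=6$. We show that the error nevertheless vanishes for large $m$.

## 4 Thompson Sampling with Many Arms

### 4.1 Theoretical guarantees

**Theorem 1 (Few intervals can fail).** *For every $D\ge1$ there is a constant $C=C(D)$ such that the following hold for all $\gamma\ge1$, all $T\ge K\log K$ and all $\mu\in\mathbb R^K$.*

*(a) If $S$ is a nonrandom set of $k\ge2\log K$ arms with gaps at most $D$, then*

$$
\sup_z\ \mathbb E\left|\frac1k\sum_{a\in S}\mathbb I\{W_a\le z\}-\Phi(z)\right|\le\frac{C}{\sqrt{\log(k/\log K)}}.\tag{1}
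$$

*(b) For every $\varepsilon\in(0,1)$,*

$$
\#\{a:\Delta_a\le D,\ d_a>\varepsilon\}\le e^{C/\varepsilon^2}\log K.
$$

*Both statements also hold for the studentized statistics.*

By (a), in any prespecified set of $k\gg\log K$ such arms, the realized fraction of intervals that miss their targets converges to the nominal error level. If the arms in $S$ share a mean, exchangeability shows that the right side of (1) bounds each individual $d_a$.

**Theorem 2 (Stability from ties).** *Suppose there are $m\ge2$ optimal arms. Let $n=T/m$, and let $\rho$ be the expected fraction of rounds spent on suboptimal arms. For each optimal arm $a$, there is a standard normal variable $\xi_a$, on an extension of the probability space, such that*

$$
\mathbb E\left|\frac{N_a}{n}-1-\sqrt{\frac{2}{\gamma\log m}}\;\xi_a\right|\le\frac{C}{(\log m)^{5/8}}+\rho+\frac2n.\tag{2}
$$

*The constant $C$ is universal.*

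For integer $n$, the variable $\xi_a$ is the standardized sum of the first $n$ potential rewards of arm $a$. Each optimal arm is therefore stable under ordinary TS whenever $m\to\infty$, $T/m\to\infty$ and $\rho\to0$. The leading fluctuation depends on $\gamma$ and $m$ only through $\gamma\log m$.

**Proposition 1 (Sharpness).** *In the setting of Theorem 2, fix $\gamma$ and let $m\to\infty$ with $\rho+m/T=o(1/\sqrt{\log m})$. Then every optimal arm satisfies*

$$
d_a\ \ge\ \frac12-\mathbb E\,\Phi(W_a)\ =\ \frac{1+o(1)}{\sqrt{8\pi\gamma\log m}}.
$$

### 4.2 Optimality of the rates

Take $\gamma=1$, $0<c<1/(8\pi)$, and $K=\lfloor e^{c/\varepsilon^2}\rfloor$ tied arms with $T\ge K\log K$. For small $\varepsilon$, Proposition 1 gives $d_a>\varepsilon$ for every arm. Hence the exponent in Theorem 1(b) cannot be $o(1/\varepsilon^2)$.

In the other direction, taking $\varepsilon^2=2C/\log K$ in Theorem 1(b) leaves at most $\sqrt K\log K$ inaccurate arms. Together with Proposition 1, this shows that for fixed $\gamma$ and $D$, as $K\to\infty$,

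$$
\sup_{\mu:\ \max_a\Delta_a\le D}\ \frac1K\sum_{a=1}^Kd_a=\Theta\!\left(\frac1{\sqrt{\log K}}\right),\qquad\text{uniformly in }T\ge K\log K.
$$

**Regret comparison.** The guarantees in [2, 10] cover every arm of a fixed instance, and they multiply the suboptimal pull counts by a diverging factor. Theorem 1 covers all but $O(\log K)$ arms, uniformly over instances. At $\gamma=1$ it costs no additional regret.

## 5 Outline of Proof of Theorem 1

### 5.1 A representation by independent clocks

Divide all rewards by $\sqrt\gamma$. The sampling variance becomes $1/n_{a,t}$ and the reward standard deviation becomes $\sigma=\gamma^{-1/2}\le1$. No gap increases. From now on, means and gaps are expressed in these units.

Give each arm a standard Brownian motion $B_a$ and unit exponential variables $E_{a,1},E_{a,2},\dots$, all independent. Let $\mu_a+\sigma B_a(j)/j$ be the mean of its first $j$ rewards. With $Z_a(s)=B_a(s)/\sqrt s$, we have $W_a=Z_a(N_a)$. At count $j$, the draw of arm $a$ has distribution function $\Phi(\zeta_{a,j}(x))$, where

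$$
\zeta_{a,j}(x)=\sqrt j\,(x-\mu_a)-\sigma Z_a(j).
$$

We run the algorithm in continuous time, starting with all counts equal to one. Let $p_a(t)$ be the probability that arm $a$ wins a draw from the current state. Its count moves from $j$ to $j+1$ when the integral of $p_a$ over its stay at count $j$ reaches $E_{a,j}$.

Given the Brownian motions, this is the random time change construction of the Markov chain with rates $p_a$ [14, Chapter 6]. The rates sum to one, so the jump chain is Algorithm 1. The experiment ends at a time $\tau\sim\mathrm{Gamma}(T-K,1)$. If $I_{a,j}$ is the part of $[0,\tau]$ during which arm $a$ has count $j$, then

$$
\int_{I_{a,j}}p_a(t)\,dt\le E_{a,j},\qquad\text{with equality when }j<N_a.\tag{3}
$$

Let $F_t$ be the distribution function of the largest draw, and let $F_t^{-a}$ be that of the largest draw among the arms other than $a$. Let $q_a(t,x)$ be the probability that $a$ wins with a draw at most $x$. Define the nondecreasing random functions

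$$
G_a(x)=\int_0^\tau q_a(t,x)\,dt,\qquad G(x)=\sum_aG_a(x)=\int_0^\tau F_t(x)\,dt.
$$

Put $\psi=\Phi/\bar\Phi$. For $t\in I_{a,j}$,

$$
\frac{F_t(x)}{\psi(\zeta_{a,j}(x))}\ \le\ p_a(t)\ \le\ q_a(t,x)+\bar\Phi(\zeta_{a,j}(x)).\tag{4}
$$

Indeed, the left side is the probability that $a$ is the only arm whose draw exceeds $x$. This is the comparison used by Agrawal and Goyal [15]. Integrating it and using (3) gives, for every arm,

$$
G(x)\le\sum_{j\le N_a}E_{a,j}\,\psi(\zeta_{a,j}(x)).\tag{5}
$$

### 5.2 Monotone pivots

The intuition is that an arm with many competitors wins only through a large perturbation, say of at least $\beta$ standard deviations. Its rate of winning then falls steeply with its count, so its own reward noise can change the count only by a relative amount of order $1/\beta$.

To use this, we fix $z$ and construct from $G$ a random count for each arm, called its *pivot*. For most arms, $W_a$ lies on the same side of $z$ as $Z_a$ evaluated at the pivot. The pivots depend on all the rewards, and we do not determine their values. However, they are *monotone in the true means*. There are few monotone assignments of arms to a grid of counts, so Hoeffding's inequality controls all such assignments at once. Appendix A gives the details.

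## 6 Discussion

Competition among arms stabilizes Thompson Sampling, and on every instance with bounded gaps it protects all but logarithmically many Wald intervals. The convergence is slow, as Proposition 1 shows it must be, and we have not optimized the constants.

Theorem 1 does not identify the inaccurate arms. It also does not give simultaneous coverage, or coverage for an arm selected after the experiment. Our lower bound concerns one-sided errors, and symmetric intervals may be more accurate. We do not know whether the factor $\log K$ can be removed.

## References

1. W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
2. B. Halder, S. Pan and K. Khamaru. Stable Thompson Sampling: Valid inference via variance inflation. arXiv:2505.23260.
3. V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
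4. S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
5. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
6. K. W. Zhang, L. Janson and S. A. Murphy. Inference for batched bandits. *NeurIPS*, 2020.
7. A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
8. L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660.
9. Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
10. S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.
11. K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595.
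12. Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.
13. L. Wang, Y. Chen and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
14. S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
15. S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *J. ACM*, 2017.
16. F. J. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*, 1952.

## A Proof of Main Theorem

The index $j$ always ranges over positive integers, while $n$ may be real. We drop the arm subscript when only one arm is involved. Constants $C$ may change from line to line, and in Appendices A and B they may depend on $D$.

Define $\beta>0$ and $\delta$ by

$$
k/\log K=e^{(D+14)^2\beta^2},\qquad\delta=\beta^{-2}.
$$

We must bound the left side of (1) by $C/\beta$, so we may assume that $\beta$ exceeds any required constant. By monotonicity of distribution functions and $\bar\Phi(\sqrt\beta)\le1/\beta$, it suffices to treat a fixed $z$ with $|z|\le\sqrt\beta$.

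For $n>0$ and $b\ge1$, define the event

$$
\mathcal E(n,b)=\left\{Z(s)^2\le b+\tfrac14|\log(s/n)|\ \text{ for all }s>0\right\}.
$$

For $n\ge\beta^2$, set

$$
g=|Z(n)-z|,\qquad h=100g/\beta,\qquad\omega_j=2(j/n)^{\beta^2/8}+e^{-\beta^2/10}(n/j)^{3/4}.
$$

Call an arm *regular at $n$* if the following hold.

- **(R1)** $1/\beta\le g\le2\sqrt\beta$, and $\mathcal E(n,\beta)$ occurs.
- **(R2)** $|Z(ne^v)-Z(n)|\le g/2+\beta|v|/1000$ for all $|v|\le1$.
- **(R3)** $\sum_{ne^h\le j\le ne^{2h}}E_j\ge3\delta n$ and $\sum_{j\le ne^{-h}}\omega_jE_j\le\delta n$.

Regularity depends only on the arm's own Brownian motion and exponential variables. It implies $100\delta\le h\le1/3$ and

$$
|Z(ne^v)-Z(n)|\le\tfrac45\,|Z(n)-z|\qquad\text{for }|v|\le3h.\tag{6}
$$

In particular, $Z-z$ has constant sign on $[ne^{-3h},ne^{3h}]$. Finally, put

$$
x_{a,n}(u)=\mu_a+\frac{\sigma z+u}{\sqrt n},\qquad\Lambda_a(n)=\int_\beta^\infty G(x_{a,n}(u))\,\phi(u)\,du.
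$$

The next three lemmas are proved in Appendix B.

**Lemma 1.** *For each $n\ge\beta^2$, an arm is regular at $n$ with probability at least $1-C/\beta$.*

**Lemma 2.** *On the event that arm $a$ is regular at $n$:*

*(i) if $\Lambda_a(n)>\delta n$, then $N_a>ne^{-h}$;*

*(ii) if $\Lambda_a(n)\le\delta n$ and $G_a(x_{a,n}(\beta))<\delta n$, then $N_a\le ne^{2h}$.*

**Lemma 3.** *Let $\eta=\sqrt{128K\log K/T}$.*

*(i) The event $\mathcal G=\{\tau\le2T,\ G(\mu^\star+\eta)\ge T/4\}$ has probability at least $1-C/K$.*

*(ii) For each $y>0$, we have $G(\mu^\star-y)\le\beta^2e^\beta/y^2$ with probability at least $1-C/\beta$.*

Let $L=\log K+e^{2\beta}$. Split $S$ into $S_1=\{a\in S:T\Delta_a^2\le e^{2L}\}$ and $S_2=S\setminus S_1$.

### A.1 Arms with small gaps

Let $n_0=\beta^2\max(1,Te^{-2L})$ and $n_i=n_0e^{i\delta}$. Note that $\delta n_0\le T/K$, so $n_0<T$. Let $M\ge1$ be the first index with $n_M\ge T$. Then

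$$
M\le2L\beta^2+1\le e^{3\beta}\log K\le ke^{-2\beta^2}.\tag{7}
$$

**Construction of the pivots.** Work on $\mathcal G$ and take $a\in S_1$. At the top of the grid,

$$
\Lambda_a(n_M)\le2T\bar\Phi(\beta)\le\delta n_M.
$$

At the bottom, either value of $n_0$ gives $\sqrt{n_0}\,\Delta_a\le D\beta$ and $\sqrt{n_0}\,\eta\le12\beta$. Hence $x_{a,n_0}(u)\ge\mu^\star+\eta$ for $u\ge(D+13)\beta$. Since $K\ge e^{(D+14)^2\beta^2}$,

$$
\Lambda_a(n_0)\ge\tfrac T4\,\bar\Phi((D+13)\beta)>T/K\ge\delta n_0.
$$

Therefore $i(a)=\min\{i:\Lambda_a(n_i)\le\delta n_i\}$ lies in $\{1,\dots,M\}$. The pivot of $a$ is $n_{i(a)}$. Because $G$ is nondecreasing, $i(a)$ is a nondecreasing function of $\mu_a$.

**Exceptional arms.** Call $a$ *exceptional* if $G_a(x_{a,n}(\beta))\ge\delta n$ at its pivot $n$. Suppose $J\ge1$ exceptional arms have the same pivot $n$, and let $b$ have the largest mean among them. Then

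$$
J\delta n\le\sum_{a\in[K]}G_a(x_{b,n}(\beta))=G(x_{b,n}(\beta))\le\frac{\Lambda_b(n)}{\bar\Phi(\beta)}\le e^{\beta^2}\delta n.
$$

By (7), there are at most $Me^{\beta^2}\le ke^{-\beta^2}$ exceptional arms in total.

Now suppose $a$ is not exceptional and is regular at both $n'=n_{i(a)-1}$ and $n=n_{i(a)}$, with corresponding values $h'$ and $h$. Lemma 2 gives

$$
n'e^{-h'}<N_a\le ne^{2h}.
$$

The two intervals of constant sign supplied by (6) both contain $n$, and together they cover this range. Thus

$$
\mathbb I\{W_a\le z\}=\mathbb I\{Z_a(n_{i(a)})\le z\}.\tag{8}
$$

**Counting monotone assignments.** Order $S_1$ by mean, breaking ties deterministically. Let $\mathcal M$ be the set of nondecreasing maps $\iota:S_1\to\{1,\dots,M\}$. By (7),

$$
\log(2|\mathcal M|)\le\log\left(2\binom{k+M}{M}\right)\le C\sqrt{Mk}\le Cke^{-\beta^2}.
$$

For a fixed $\iota\in\mathcal M$, let

$$
X_\iota=\sum_{a\in S_1}\big(\mathbb I\{Z_a(n_{\iota(a)})\le z\}-\Phi(z)\big),
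$$

and let $Y_\iota$ count the arms of $S_1$ that are irregular at $n_{\iota(a)-1}$ or at $n_{\iota(a)}$. Each is a sum of at most $k$ independent variables with ranges of length one. Moreover, $\mathbb EX_\iota=0$, and $\mathbb EY_\iota\le Ck/\beta$ by Lemma 1. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$
\mathbb E\max_\iota|X_\iota|+\mathbb E\max_\iota Y_\iota\le Ck/\beta+C\sqrt{k\log(2|\mathcal M|)}\le Ck/\beta.
$$

On $\mathcal G$, the random map $i(\cdot)$ belongs to $\mathcal M$. Using (8), the bound on exceptional arms, and Lemma 3(i), we conclude that

$$
\mathbb E\Big|\sum_{a\in S_1}\big(\mathbb I\{W_a\le z\}-\Phi(z)\big)\Big|\le Ck/\beta.\tag{9}
$$

### A.2 Arms with large gaps

For these arms we locate the count directly. This is a uniform version of the waiting-time analysis in [2, 8, 9], followed by Anscombe's random-index argument [16].

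Fix $a\in S_2$. Put $\Delta=\Delta_a$, $\ell=\log(T\Delta^2)\ge2e^{2\beta}$, and $n=2\ell/\Delta^2$. Then $n\ge\beta^3$, $ne^\ell=2\ell T$ and $\eta\le\delta\Delta$. We claim that

$$
\mathbb P\big(ne^{-10\delta}<N_a\le ne^{20\delta}\big)\ge1-C/\beta.\tag{10}
$$

By Lemma 3(i) and Lemma 5, we may discard the complements of $\mathcal G$ and $\mathcal E(n,\beta)$.

For the lower bound, take $x=\mu^\star+\delta\Delta$. On $\mathcal E(n,\beta)$, Lemma 5 with $\lambda=(1+\delta)\sqrt{2\ell}$ gives $\sum_{j\le n/e}\psi(\zeta_j(x))\le ne^{0.9\ell}$. For $n/e<j\le ne^{-10\delta}$,

$$
\zeta_j(x)\le(1+\delta)e^{-5\delta}\sqrt{2\ell}+\sqrt{2\beta}\le(1-3\delta)\sqrt{2\ell}.
$$

Lemma 4(i) now yields

$$
\sum_{j\le ne^{-10\delta}}\psi(\zeta_j(x))\le Cn\sqrt\ell\,e^{(1-3\delta)\ell}\le T/\beta.
$$

If $\mathcal G$ occurs and $N_a\le ne^{-10\delta}$, then (5) shows that the same sum weighted by the $E_j$ is at least $T/4$. Given $B_a$, this has probability at most $4/\beta$ by Markov's inequality.

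For the upper bound, take $x=\mu^\star-\delta\Delta$. On $\mathcal E(n,\beta)$, every $j\in[ne^{10\delta},ne^{20\delta}]$ satisfies

$$
\zeta_j(x)\ge(1-\delta)e^{5\delta}\sqrt{2\ell}-\sqrt{2\beta}\ge\sqrt{2\ell}.
$$

Suppose $N_a>ne^{20\delta}$. On the event of Lemma 3(ii) with $y=\delta\Delta$, relations (3) and (4) give

$$
\sum_{ne^{10\delta}\le j\le ne^{20\delta}}E_j\le G(x)+\tau e^{-\ell}\le\frac{\beta^6e^\beta+2}{\Delta^2}<\delta n.
$$

The sum has at least $9\delta n\ge9\beta$ terms, so by Lemma 4(ii) this has probability at most $e^{-\beta}$. This proves (10).

By (10), Lemma 1 and (6), we have $\mathbb I\{W_a\le z\}=\mathbb I\{Z_a(n)\le z\}$ with probability at least $1-C/\beta$. Here $n$ is deterministic for each arm, so the latter indicators are independent with mean $\Phi(z)$. Since $\sqrt k\le k/\beta$, the bound (9) also holds for $S_2$. Part (a) follows.

### A.3 Studentization

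Let $\widehat\sigma_j^2$ be the unbiased sample variance of the first $j$ increments of $B$, and let $Y=\max_{n/e\le j\le en}|\widehat\sigma_j-1|$. Add the requirement $|z|Y<g/5$ to the definition of regularity. By (6), the events $\{Z(j)\le z\widehat\sigma_j\}$ and $\{Z(j)\le z\}$ then agree for $j\in[ne^{-3h},ne^{3h}]$. The preceding proof therefore applies once we show that the new requirement fails with probability at most $C/\beta$.

Doob's inequality for the reverse martingale $\widehat\sigma_j^2$ gives $\mathbb EY^2\le C/n$. The variable $Y$ is determined by the bridge of $B$ on $[0,en]$. Given that bridge, $Z(n)\sim\mathcal N(U,1/e)$, where $\mathbb EU^2\le1$. The conditional density at a point $x$ is at most $C(1+|U|)/|x|$.

The case $z=0$ is trivial, so assume $z\ne0$. If $Y\le1/10$, the interval $z\pm5|z|Y$ lies in $\{|x|\ge|z|/2\}$. Its conditional probability is therefore at most $CY(1+|U|)$. This bound holds trivially when $Y>1/10$. By Cauchy–Schwarz, the failure probability is at most $C/\sqrt n\le C/\beta$.

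### A.4 Proof of part (b)

Let $J=\lceil2/\varepsilon\rceil$ and $z_l=\Phi^{-1}(l/J)$ for $1\le l<J$. If $d_a>\varepsilon$, then $|\mathbb P(W_a\le z_l)-\Phi(z_l)|>\varepsilon/2$ for some $l$. Partition the arms counted in (b) into at most $2J$ nonrandom classes, according to one such $l$ and the sign of the difference.

By (a), a class of size $k\ge2\log K$ satisfies $\varepsilon/2\le C/\sqrt{\log(k/\log K)}$. So every class has at most $\max(2,e^{4C^2/\varepsilon^2})\log K$ members. Summing over the classes and enlarging $C$ proves (b). The same argument applies to the studentized statistics. ∎

## B Proof of Key Lemmas

**Proof of Lemma 1.** Since $Z(n)$ is standard normal, Lemma 5 shows that (R1) fails with probability at most $C/\beta$. Now condition on a value of $Z(n)$ with $1/\beta\le g\le2\sqrt\beta$, so that $|Z(n)|\le3\sqrt\beta$.

For (R2), use Lemma 4(iii). When $|v|\le1$, we have $(1-e^{-|v|/2})|Z(n)|\le\beta|v|/2000$ and $e^{|v|}-1\le2|v|$. Thus (R2) holds if $|V_\pm(s)|\le g/2+\beta s/4000$ for all $s\ge0$. By Lemma 4(iv), this fails with probability at most $4e^{-\beta g/4000}$.

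The first sum in (R3) has at least $nh-1\ge99\beta g\,\delta n$ terms. By Lemma 4(ii), it falls below $3\delta n$ with probability at most $e^{-\beta g}$. For the second sum, comparison with an integral gives

$$
\sum_{j\le ne^{-h}}\omega_j\le2(1+8\delta n)e^{-\beta^2h/8}+4ne^{-\beta^2/10}.
$$

Since $\delta n\ge1$, Markov's inequality bounds its failure probability by $18e^{-12\beta g}+4\beta^2e^{-\beta^2/10}$.

Finally, $g$ has a density bounded by one, so $\mathbb Ee^{-c\beta g}\le1/(c\beta)$ for every $c>0$. Integrating the conditional bounds proves the lemma. ∎

**Proof of Lemma 2.** Write $j=ne^v$, $r=e^{v/2}$, $x(u)=x_{a,n}(u)$, and

$$
\zeta=\zeta_j(x(u))=ru+\sigma(rz-Z(j)).
$$

For $t\in I_{a,j}$, integrating over the draw of arm $a$ gives

$$
p_a(t)=q_a(t,x(\beta))+\int_\beta^\infty F_t^{-a}(x(u))\,r\phi(\zeta)\,du.\tag{11}
$$

Let $u\ge\beta$. If $h\le|v|\le1$, then $g\le\beta|v|/100$, and (R2) implies

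$$
|\zeta-ru|\le|r-1||z|+|Z(j)-z|\le\sqrt\beta\,|v|+\frac{3g}2+\frac{\beta|v|}{1000}\le\frac{u|v|}{10}.\tag{12}
$$

(i) We claim that $\phi(u)\le\omega_j\,r\phi(\zeta)$ for all $j\le ne^{-h}$.

If $-1\le v\le-h$, then $0.6\le r\le1-0.39|v|$. By (12), $0\le\zeta\le(1-|v|/4)u$, and so

$$
\frac{\phi(u)}{r\phi(\zeta)}\le2e^{-\beta^2|v|/8}\le\omega_j.
$$

If $v<-1$, then $|\zeta|\le0.62u+|Z(j)|$. On $\mathcal E(n,\beta)$ this gives $\zeta^2/2\le0.385u^2+\beta+|v|/4$, and so

$$
\frac{\phi(u)}{r\phi(\zeta)}\le e^{-0.115\beta^2+\beta+3|v|/4}\le\omega_j.
$$

The claim, (11), and $F_t\le F_t^{-a}$ give $\int_\beta^\infty F_t(x(u))\phi(u)\,du\le\omega_jp_a(t)$ on $I_{a,j}$. If $N_a\le ne^{-h}$, we integrate over $[0,\tau]$ and use (3) and (R3):

$$
\Lambda_a(n)\le\sum_{j\le N_a}\omega_jE_j\le\delta n.
$$

This proves (i).

(ii) If $h\le v\le2h$, then (12) gives $\zeta\ge(1+0.4v)u$. Hence $r\phi(\zeta)\le\phi(u)$, and $F_t^{-a}(x(u))=F_t(x(u))/\Phi(\zeta)\le2F_t(x(u))$ on $I_{a,j}$. If $N_a>ne^{2h}$, equality holds in (3) for all these $j$. Integrating (11) then gives

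$$
3\delta n\le\sum_{ne^h\le j\le ne^{2h}}E_j\le G_a(x(\beta))+2\Lambda_a(n)<3\delta n,
$$

which is a contradiction. ∎

**Proof of Lemma 3.** (i) Put $s_0=T/(8K)$, so that $\eta\sqrt{s_0}=4\sqrt{\log K}$. Time inversion and the reflection principle give

$$
\mathbb P\Big(\sup_{s\ge s_0}B_a(s)/s>\eta/2\Big)\le K^{-2}.
$$

Outside an event of probability $1/K$, this happens for no arm. Then any arm with count above $s_0$ draws a value above $\mu^\star+\eta$ with probability at most $K^{-2}$. Hence

$$
1-F_t(\mu^\star+\eta)\le\frac1K+\sum_{a:\ \text{count of }a\ \le\ s_0}p_a(t).
$$

By (3),

$$
G(\mu^\star+\eta)\ge(1-1/K)\,\tau-\sum_a\sum_{j\le s_0}E_{a,j}.
$$

The double sum has at most $T/8$ terms. Since $K$ is large and $T\ge K\log K$, Chebyshev's inequality shows that, with probability at least $1-C/T$, the double sum is at most $T/4$ and $3T/4\le\tau\le2T$. This proves (i).

(ii) Take an optimal arm, $x=\mu^\star-y$ and $n=4\beta/y^2$. Work on $\mathcal E(n,\beta)$ and use Lemma 4(i). For $j\ge n$ we have $Z(j)^2\le\beta j/n=y^2j/4$, so $\psi(\zeta_j(x))\le e^{-y^2j/8}$. For $j<n$ we have $\zeta_j(x)\le|Z(j)|$, so $\psi(\zeta_j(x))\le Ce^\beta(n/j)^{1/2}$. Therefore

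$$
\sum_{j\ge1}\psi(\zeta_j(x))\le C\beta e^\beta/y^2.
$$

Now apply (5), Markov's inequality given $B$, and Lemma 5. ∎

## C Proofs of Theorem 2 and Proposition 1

### C.1 Proof of Theorem 2

In this appendix $\beta=\sqrt{2\log m}$ and $n=T/m$, so that $T=ne^{\beta^2/2}$. By symmetry, $\mathbb EN_a=(1-\rho)n$ for every optimal arm. The bound (2) is therefore trivial for bounded $m$, and we assume that $m$ is large.

Put $\kappa=\beta^{-1/4}$ and $x=\mu^\star+(\beta-3\kappa)/\sqrt n$. For an optimal arm, write $\zeta_j=\zeta_j(x)$ and

$$
\xi=Z(n),\qquad\nu=n\Big(1+\frac{2\sigma\xi}\beta\Big),\qquad n^-=\nu+\frac{2\kappa n}\beta,\qquad n^+=\nu+\frac{10\kappa n}\beta.
$$

Let $\mathcal A$ be the event that $\mathcal E(n,\sqrt\beta)$ occurs and that $|Z(s)-\xi|\le\kappa/2$ throughout the window $|s/n-1|\le20\beta^{-3/4}$. Lemma 5, Lemma 4(iii) and the reflection principle give $\mathbb P(\mathcal A^c)\le Ce^{-c\beta^{1/4}}$ for a universal $c>0$. We claim that on $\mathcal A$,

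$$
\zeta_j\le\beta-\kappa\ \text{ for }n/e\le j\le n^-,\qquad\zeta_j\ge\beta+\kappa\ \text{ for }j\ge n^+.\tag{13}
$$

On $\mathcal A$ we have $|\xi|\le\beta^{1/4}$, so both $n^\pm$ lie in the window. Write $r=\sqrt{j/n}$, so that $\zeta_j=(\beta-3\kappa)r-\sigma Z(j)$. There are three cases.

- Inside the window, expanding the square root gives $\big|\zeta_j-(\beta-3\kappa)-\beta(j-\nu)/(2n)\big|\le\kappa/2+C\beta^{-1/2}\le\kappa$.
- Above the window, $r\ge1+9\beta^{-3/4}$ and $|Z(j)|\le\beta^{1/4}+r$.
- Below the window, for $j\ge n/e$, we have $r\le1-10\beta^{-3/4}$ and $|Z(j)|\le\beta^{1/4}+1$.

In each case (13) follows.

**Step 1: the winning draw is rarely below $x$.** On $\mathcal A$, Lemma 5, Lemma 4(i) and (13) give

$$
\sum_{j\le n^-}\psi(\zeta_j)\le Cne^{0.4\beta^2+2\sqrt\beta}+2n\,\psi(\beta-\kappa)\le T\beta^{-4}.
$$

Call an optimal arm *good* if $\mathcal A$ occurs and $\sum_{j\le n^-}E_j\psi(\zeta_j)\le T\beta^{-2}$. By Markov's inequality, an arm is good with probability at least $1-2\beta^{-2}$. The $m$ variables $n_a^-\,\mathbb I\{a\text{ is good}\}$ are independent and lie in $[0,2n]$. By Cauchy–Schwarz, each has mean at least

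$$
n(1+2\kappa/\beta-C\beta^{-2})\ge n(1+\kappa/\beta).
$$

If $G(x)>T\beta^{-2}$, then (5) forces $N_a>n_a^-$ for every good arm. In that case these $m$ variables sum to at most $T=mn$. By Chebyshev's inequality, this has probability at most $\beta^2/(m\kappa^2)\le\beta^{-4}$.

Since $G\le\tau$ and $\mathbb E\tau^2\le T^2$, we obtain $\mathbb EG(x)\le2T\beta^{-2}$. By symmetry, every optimal arm satisfies

$$
\mathbb EG_a(x)\le2n\beta^{-2}.\tag{14}
$$

**Step 2: an upper bound on the count.** Let $H=\#\{j:\zeta_j<\beta+\kappa\}$. Let $Q$ be the number of pulls of $a$ made from counts $j$ with $\zeta_j\ge\beta+\kappa$. Then $N_a\le1+H+Q$. The expectation of $Q$ equals that of its integrated intensity, so (4) and (14) give

$$
\mathbb EQ\le\mathbb EG_a(x)+T\bar\Phi(\beta+\kappa)\le3n\beta^{-2}.
$$

On $\mathcal A$, (13) gives $H\le n^+$. In general, if $j>16n$ contributes to $H$, then $Z(j)>\frac\beta2\sqrt{j/n}$. The number $H'$ of such $j$ has expectation at most $\sum_je^{-\beta^2j/(8n)}\le8n\beta^{-2}$. Consequently,

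$$
(N_a-\nu)_+\le1+Q+H'+10\kappa n/\beta+(16n+|\nu|)\,\mathbb I\{\mathcal A^c\},
$$

and so $\mathbb E(N_a-\nu)_+\le1+Cn\beta^{-5/4}$.

**Step 3: conclusion.** Since $\mathbb E(N_a-\nu)=-\rho n$,

$$
\mathbb E|N_a-\nu|=2\,\mathbb E(N_a-\nu)_++\rho n\le2+Cn\beta^{-5/4}+\rho n.
$$

Divide by $n$ and use $2\sigma/\beta=\sqrt{2/(\gamma\log m)}$. ∎

### C.2 Proof of Proposition 1

Write $W=W_a$ and $w=N_a/n-1$. By Theorem 2, $\beta w-2\sigma\xi\to0$ in $L^1$. Hence $\beta w$ is uniformly integrable, $w\to0$ in probability, and $\mathbb E\min(w^2,|w|)=o(1/\beta)$. By Lemma 4(iii), also $W-\xi\to0$ in probability.

Enlarge the filtration of $B_a$ at time zero by all the exponential variables and all the other Brownian motions. Then $N_a$ is a stopping time, and $R(s)=\Phi\big(B_a(s)/\sqrt{2n-s}\big)$ is a bounded martingale on $[0,2n)$. Therefore $\mathbb ER(N_a\wedge\frac32n)=\frac12$.

If $|w|\le1/2$, the stopped value equals $\Phi\big(W\sqrt{(1+w)/(1-w)}\big)$. Taylor's theorem in this case, and boundedness when $|w|>1/2$, give

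$$
\big|R(N_a\wedge\tfrac32n)-\Phi(W)-wW\phi(W)\big|\le C\min(w^2,|w|).
$$

The function $u\mapsto u\phi(u)$ is bounded and Lipschitz, and $\mathbb E[\xi^2\phi(\xi)]=1/(4\sqrt\pi)$. Taking expectations,

$$
\frac12-\mathbb E\Phi(W)=\frac{2\sigma}\beta\,\mathbb E[\xi^2\phi(\xi)]+o(1/\beta)=\frac{1+o(1)}{\sqrt{8\pi\gamma\log m}}.
$$

The left side equals $\int(\mathbb P(W\le z)-\Phi(z))\,\phi(z)\,dz$, which is at most $d_a$. ∎

## D Auxiliary Lemmas

**Lemma 4.**

*(i) The function $\psi$ is increasing. For $u\ge0$, we have $\psi(-u)\le e^{-u^2/2}$ and $\psi(u)\le C(1+u)e^{u^2/2}\le C'e^{0.54u^2}$.*

*(ii) A sum of $J$ independent unit exponential variables is at most $J/2$ with probability at most $e^{-J/8}$.*

*(iii) For each $n>0$, there are standard Brownian motions $V_\pm$, independent of $Z(n)$, such that*

$$
Z(ne^{\pm v})=e^{-v/2}\big(Z(n)+V_\pm(e^v-1)\big)\qquad\text{for }v\ge0.
$$

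*(iv) For a standard Brownian motion $V$ and $p,q>0$, the probability that $|V(s)|>p+qs$ for some $s\ge0$ is at most $2e^{-2pq}$.*

*Proof.* Part (i) follows from the Gaussian tail and Mills ratio bounds, and (ii) is a Chernoff bound. Part (iii) is the Markov property, applied to $B$ and to its time inversion $sB(1/s)$. Part (iv) follows from the maximal inequality for the martingales $e^{\pm2qV(s)-2q^2s}$. ∎

**Lemma 5.** *For $n>0$ and $b\ge1$, we have $\mathbb P(\mathcal E(n,b)^c)\le Ce^{-b/6}$. On $\mathcal E(n,b)$, for every $\lambda\ge0$,*

$$
\sum_{j\le n/e}\psi\big(\zeta_{a,j}(\mu_a+\lambda/\sqrt n)\big)\le Cn\,e^{0.4\lambda^2+2b}.
$$

*Proof.* Cover $(0,\infty)$ by the intervals $[s,es]$ with $s\in ne^{\mathbb Z}$. For each integer $i\ge0$, two of them lie at logarithmic distance $i$ from $n$. A violation on one of these forces $\max_{u\le es}|B(u)|>\sqrt{s(b+i/4)}$, which has probability at most $2e^{-(b+i/4)/(2e)}$. Summing over $i$ proves the first claim.

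For $j\le n/e$, the square of the argument of $\psi$ is at most $2\lambda^2/e+2Z(j)^2$. By Lemma 4(i), on $\mathcal E(n,b)$ the $j$th summand is at most $Ce^{0.4\lambda^2+2b}(n/j)^{0.27}$. Summing over $j$ proves the second claim. ∎
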